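\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\langle #1\rangle}

\begin{document}

\title{Approximation Schemes and a Complexity Threshold for Segment Minimization with Bounded Row-Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Segment minimization, a problem from intensity-modulated radiation therapy, asks to write a non-negative integer $m\times n$ matrix as a sum of few matrices, each having a single positive value that occupies an interval of every row. Let $D$ be the largest difference between horizontally adjacent entries, with zeros added at both ends of each row. The published approximation factors in terms of $D$ grow as $\log D$. We give a $(1+\eps)$-approximation that runs in time $f(D,\eps)\cdot(mn)^{O(1)}$, however large the entries are. A second algorithm runs in time polynomial in $m$, $n$, $D$ and $1/\eps$, and uses at most $(1+\eps)\OPT+(D/\eps)^{O(1)}p$ segments if every row has at most $p$ peaks. We also determine for which fixed $D$ the optimum can be computed efficiently: time $O(mn^4)$ suffices for $D\le2$, while the problem is strongly NP-hard for $D=3$, even with two rows.
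\end{abstract}

\section{Introduction}

In intensity-modulated radiation therapy, the cross-section of a beam is divided into grid cells, and every cell is prescribed its own dose. The accelerator produces uniform beams, so the prescription is built up from several exposures, each shaped by a multileaf collimator. This device has two opposing leaves for every row of the grid, and they leave one interval of the row open. Moving the leaves takes time, so one wants as few exposures as possible.

The prescription is a non-zero $m\times n$ \emph{intensity matrix} $T$ of non-negative integers. A \emph{segment} of \emph{value} $v$, or \emph{$v$-segment}, is a matrix that equals the positive integer $v$ on a possibly empty interval of each row and is zero elsewhere. A \emph{segmentation} is a collection of segments with sum $T$, and $\OPT$ is the smallest size of one. We imagine zero columns on both sides of $T$. We write $h$ for the largest entry, and $D$ for the \emph{row-difference}, the largest absolute difference between horizontally adjacent entries.

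The problem is strongly NP-hard \cite{baatar} and APX-hard \cite{bcs} already for one row, and NP-hard for one column \cite{collins}. It can be solved in polynomial time when $h$ is fixed \cite{kalinowski,faster}. Luan, Saia and Young \cite{luan} gave approximation factors $O(\log h)$ and $O(\log D)$. Biedl, Durocher, Hoos, Luan, Saia and Young \cite{biedl} improved the constants. In particular, they turn any $\alpha$-approximation for one row into an $\alpha(\lceil\log_2D\rceil+1)$-approximation for matrices. With $\alpha=3/2+\eps$ \cite{shape}, this is to our knowledge the best published guarantee in terms of $D$. Bredereck et al.~\cite{bredereck} study exact algorithms with parameter $D$ for a single row.

Biedl et al.\ point to smooth matrices, where $D$ is small and $h$ is large, as the case to which finer collimators lead. The algorithms for fixed $h$ do not help there. The synthetic matrices in \cite{biedl} all have $D=2$; the best guarantee reported for them is $3.69$, and an exact solver needed more than a day for one of them.

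\subsection*{Our Contributions}

We settle the complexity and the approximability of the problem for every fixed $D$. Throughout, $0<\eps\le1$, and all algorithms are deterministic.

\begin{itemize}
\item A segmentation of size at most $(1+\eps)\OPT$ can be found in time $f(D,\eps)\cdot(mn)^{O(1)}$ (Theorem~\ref{thm:scheme}).
\item If every row has at most $p$ peaks, one of size at most $(1+\eps)\OPT+(D/\eps)^{O(1)}p$ can be found in time polynomial in $m$, $n$, $D$ and $1/\eps$ (Theorem~\ref{thm:peaks}). Here $D$ need not be fixed.
\item For $D\le2$, an optimal segmentation can be found in time $O(mn^4)$ (Theorem~\ref{thm:two}).
\item For $D=3$ and two rows, the problem is strongly NP-hard (Theorem~\ref{thm:three}). So unless $\mathrm{P}=\mathrm{NP}$, the first scheme cannot be made polynomial in $1/\eps$.
\end{itemize}

The main difficulty is that a smooth matrix may need large segment-values. A single row always has an optimal segmentation with values at most $D$ \cite{biedl}. This fails for two rows. The matrix
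\[
\begin{pmatrix}1&4&1&0&3&0&3\\ 1&0&3&4&3&0&1\end{pmatrix}
\]
has $D=3$, and Lemma~\ref{lem:force} shows that every optimal segmentation has the values $1,1,3,3,4$. Larger examples force arbitrarily large values, and this is the source of NP-hardness. We show that large values nevertheless save very little: values up to $D^32^{O(1/\eps)}$ always come within a factor $1+\eps$ of the optimum (Theorem~\ref{thm:values}).

Several of our tools are standard. Counting the segments of each value that cover a cell is the model of \cite{counter,kalinowski}, and path relaxations of it appear in \cite{cambazard}. Lemma~\ref{lem:select} is the derandomized form of Maurey's sampling argument \cite{pisier}. Lemma~\ref{lem:moves} is the one-dimensional Steinitz argument, as used in \cite{ew}. The choice of threshold in Theorem~\ref{thm:values} is a form of shifting \cite{hm}.

\section{Bounding the Segment-Values}

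A \emph{position} is the gap between two adjacent columns. The \emph{step} $\Delta z$ of a row $z$ at a position is the right entry minus the left entry, and a \emph{marker} is a position with non-zero step. The markers divide the row into \emph{runs}. A \emph{peak} is a run that is higher than both its neighbours. The \emph{variation} $V(z)$ is the sum of $|\Delta z|$ over all positions. Let $\rho$ be the largest number of markers in a row of $T$.

Within a row, a non-empty segment has two \emph{endpoints}, the positions where it starts and ends. Every step equals the sum of the values starting there minus the sum of those ending there. A \emph{budget} is a non-negative real vector $u$, indexed by the values. It \emph{suffices} for a row if the row has a segmentation with at most $u_v$ segments of value $v$, for all $v$. We write $|u|$ for the sum of the coordinates.

\begin{observation}\label{obs}
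(See \cite{baatar,luan,biedl}.)
\begin{enumerate}
\item[(a)] Every row $z$ is a sum of $V(z)/2$ segments of value $1$.
\item[(b)] We have $\rho\le2\cdot\OPT$, and hence $h\le D\rho/2\le D\cdot\OPT$.
\item[(c)] If $u$ suffices for every row of $T$, then $T$ has a segmentation of size at most $|u|$.
\end{enumerate}
\end{observation}

Part (a) follows by slicing the row horizontally, and (b) holds because every marker needs an endpoint. For (c), form one matrix from the $i$th $v$-segment of every row that has one.

We will repeatedly replace random choices by greedy ones.

\begin{lemma}\label{lem:select}
Let $X_1,\dots,X_s$ be random vectors of Euclidean norm at most $U$, with given finite distributions. We can efficiently choose $\xi_i$ in the support of $X_i$ so that $\|\sum_{i\le j}(\xi_i-\mathbb{E}X_i)\|_2\le U\sqrt j$ for all $j$.
\end{lemma}
\begin{proof}
If $e$ is the sum so far, then $\mathbb{E}\|e+X_j-\mathbb{E}X_j\|_2^2\le\|e\|_2^2+U^2$. Choose the outcome that minimizes the norm.
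\end{proof}

\subsection{One segment per run}

The rows $(v,0,v,0,\dots)$ for $v=1,\dots,D$ together need about $\frac\rho2\ln D$ segments \cite{biedl}. Far above zero this obstruction disappears. There a step $d$ can be made by ending a segment of value $a$ and starting one of value $a+d$. If $a$ is spread evenly over a long range, the values used hardly depend on $d$.

\begin{lemma}\label{lem:walk}
Let $Q,\ell$ be positive integers and $r,s\ge0$. There is a budget $u$ on the values $1,\dots,Q$, with $|u|\le r+5s+3Q^2\ell^2$, that suffices for every row $z$ with the following properties: all non-zero entries exceed $Q$, there are at most $r$ non-zero runs, and $r/\ell+V(z)/(2Q)\le s$.
\end{lemma}
\begin{proof}
The row has at most $V(z)/(2Q)$ maximal intervals of non-zero entries. Split them into \emph{groups} of at most $\ell$ consecutive runs, using at most $s$ groups in all.

Fix a group and a number $\theta\in\{1,\dots,Q\}$. Write the height of each of its runs as
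\[
z_j=\theta+a_j+Qq_j,\qquad a_j\in\{1,\dots,Q\}.
\]
The integer $q_j$ is non-negative because $z_j>Q$. We place one $\theta$-segment on the whole group and one $a_j$-segment on the $j$th run. After this is done for all groups, what remains is $Q$ times a row $q$.

Let $\theta$ be uniformly random. Then every $a_j$ is uniform as well, so $\mathbb{E}\,\Delta q=\Delta z/Q$ at each marker inside the group. For fixed $\theta$, the number $q_j$ is non-decreasing in $z_j$. Hence $|\Delta q|-|\Delta z|/Q$ has mean zero, and its absolute value is less than $1$.

Associate with the group a vector in $\mathbb{R}^{Q+1}$. The first $Q$ coordinates count the segments placed, by value. The last is the sum of $|\Delta q|-|\Delta z|/Q$ over the markers inside the group. The norm is at most $(\ell+1)+(\ell-1)=2\ell$. Choose $\theta$ for every group by Lemma~\ref{lem:select}. Then each value is placed at most $(r+s)/Q+2\ell\sqrt s$ times.

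Since $0\le z/Q-q\le2$ in every column, we have $|\Delta q|\le|\Delta z|/Q+2$ at each of the at most $2s$ boundaries of groups. Therefore $V(q)\le V(z)/Q+4s+2\ell\sqrt s$. By Observation~\ref{obs}(a), at most $3s+\ell\sqrt s$ further $Q$-segments complete the row. These bounds do not depend on $z$, and their sum is at most
\[
r+4s+3Q\ell\sqrt s\le r+5s+3Q^2\ell^2.\qedhere
\]
\end{proof}

\subsection{Replacing the large segments}

In a smooth row, an endpoint of a large segment must be cancelled by other endpoints. For a suitable meaning of ``large'', the small segments can do this only rarely. The large segments then account for about one marker each, and Lemma~\ref{lem:walk} does equally well.

\begin{theorem}\label{thm:values}
Every intensity matrix has a segmentation of size at most $(1+\eps)\OPT$ whose values are at most $D^3\ell^54^\ell$, where $\ell=\lceil29/\eps\rceil$.
\end{theorem}
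\begin{proof}
Fix an optimal segmentation and put $k=\OPT$. Let $F(Q)$ be the total value of its segments of value at most $Q$. Consider $Q_i=D\ell2^i$ for $0\le i<\ell$. Each segment contributes at most $2$ to $\sum_iF(Q_i)/Q_i$. So one of these thresholds, $Q$, satisfies $F(Q)\le2kQ/\ell$.

If $k<3Q^2\ell^3$, then every value is at most $h\le Dk\le D^3\ell^54^\ell$, and we are done. So assume $k\ge3Q^2\ell^3$.

Call a segment \emph{large} if its value exceeds $Q$, and let $N$ be the number of large segments. In any row $t$ of $T$, let $z$ be their sum. Then
\[
V(z)\le V(t)+V(t-z)\le2kD+2F(Q)\le6kQ/\ell .
\]
A position with exactly one large endpoint has $|\Delta z|>Q$, so there are at most $6k/\ell$ such positions. Every other marker of $z$ uses at least two of the at most $2N$ large endpoints. Hence $z$ has at most $r=N+3k/\ell$ markers, and at most $r$ non-zero runs.

As $r\le2k$, Lemma~\ref{lem:walk} applies with $s=5k/\ell$, and it gives the same budget for all rows. By Observation~\ref{obs}(c), the large segments can be replaced by at most
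\[
N+28k/\ell+3Q^2\ell^2\le N+29k/\ell\le N+\eps k
\]
segments of value at most $Q$.
\end{proof}

\section{Approximation Schemes}

Fix an integer $W\ge\max(D,2)$. Vectors in this section have coordinates $1,\dots,W$. We write $e_v$ for a unit vector, $\mathbf 1$ for the all-ones vector, $x^+$ for the coordinatewise positive part, and $\wt x=\sum_vvx_v$ for the \emph{weight} of $x$.

Keeping only one column of each run does not change which budgets suffice for a row. So we view a row as a sequence $t_0=0,t_1,\dots,t_r=0$ with $r\le\rho$ non-zero steps $d_j=t_j-t_{j-1}$.

A \emph{plan} for this sequence, or for a consecutive part of it, consists of non-negative integer vectors $x_j$ with $\wt{x_j}=t_j$. The vector $x_j$ counts the segments that cover index $j$. The \emph{usage} of the plan is $\sum_j(x_j-x_{j-1})^+$. By Observation~\ref{obs}(a), applied to each value, a budget on $1,\dots,W$ suffices for a row exactly if it dominates the usage of some plan.

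We note two facts about plans.
\begin{itemize}
\item \emph{Gluing.} Suppose that one plan ends with $x$ at the index where another begins with $x'$. Discarding $x'$ joins them, and adds at most $(x'-x)^+$ to their total usage.
\item \emph{Listing.} For $r$ steps and entries at most $A$, all possible usages can be listed, with a plan for each, in time $(rA+2)^{O(W)}$. This is dynamic programming over the index, the current vector and the usage so far.
\end{itemize}

\subsection{Fractional plans}

A \emph{move} for a step $d$ is a pair $(g,g')$ of non-negative integer vectors with $\wt g-\wt{g'}=d$ and $|g|+|g'|\le2W$. It starts the segments counted by $g$ and ends those counted by $g'$.

\begin{lemma}\label{lem:moves}
Let $|d|\le W$. Every pair of non-negative integer vectors whose weights differ by $d$ dominates a move for $d$. The means of probability distributions on the moves for $d$ are a linear image of the unit flows in an acyclic network with $O(W^3)$ arcs.
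\end{lemma}
\begin{proof}
Regard the pair as a multiset of numbers $\pm v$ with sum $d$. Order it by taking a negative number when the partial sum is positive, and a positive number otherwise. When the required sign is exhausted, the remaining numbers lead monotonically to $d$. So all partial sums lie in $[-W,W]$. Deleting the numbers between equal partial sums leaves at most $2W$ of them, which proves the first claim.

By the same ordering, the moves are exactly the pairs given by walks from $0$ to $d$ in $\{-W,\dots,W\}$ with $2W$ increments from $\{-W,\dots,W\}$. These walks are the paths of a layered network, and a unit flow in it decomposes into paths.
\end{proof}

A \emph{fractional plan} consists of real vectors $\bar x_j\ge0$ with $\wt{\bar x_j}=t_j$, and, for each step $d_j$, a distribution on its moves with mean $(\bar g_j,\bar g'_j)$. The \emph{exchange}
\[
c_j=\bar x_j-\bar x_{j-1}-\bar g_j+\bar g'_j
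\]
has weight zero. The \emph{usage} is $\sum_j(\bar g_j+c_j^+)$.

By Lemma~\ref{lem:moves}, every plan gives a fractional plan with the same usage. The lemma also shows that the fractional plans with usage at most $u$ are described by $(rW)^{O(1)}$ linear constraints, with $u$ among the variables.

Where the entries are high, a fractional plan can be rounded at little cost. We keep a reserve of every value to absorb the rounding errors, and take its weight from a value that is abundant. For a number $\gamma$ whose inverse is a positive integer, put
\[
b=(44W^4/\gamma)^2,\qquad H=3W^3b .
\]

\begin{lemma}\label{lem:round}
Let $t_0,\dots,t_r\ge H$ have a fractional plan with usage $\bar u$. In time polynomial in the input size, $W$, $1/\gamma$ and $|\bar u|$, we can find a plan with usage at most $\bar u+\gamma(2r+|\bar u|+b)\mathbf 1$.
\end{lemma}
\begin{proof}
We first express the exchanges by moves. A non-zero exchange $c$ satisfies
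\[
c=\sum_{v,w:\ c_v>0>c_w}\frac{c_v|c_w|}{\wt{c^+}}\,(we_v-ve_w).
\]
Each $(we_v,ve_w)$ is a move for the step $0$, and the coefficients sum to some $\mu\le|c^+|$. After the step that has exchange $c$, insert $\lceil\mu\rceil$ steps of size $0$. Give each a distribution on these moves and the empty move, with mean change $c/\lceil\mu\rceil$.

The longer sequence has $r'\le2r+|\bar u|$ steps, no exchanges and the same usage. Its new vectors $\bar x_j$ may have negative coordinates, but none below $-2W$. It is enough to find a plan for the longer sequence, since deleting repeated entries cannot increase the usage.

Split the steps into $\lceil r'/b\rceil$ blocks of at most $b$, and put $R=4W\sqrt b$. Consider a block that begins at index $i$. Choose one move for each of its steps by Lemma~\ref{lem:select}, applied to the vectors $(g,g')$. In each coordinate, the prefix sums of $g$ and of $g-g'$ then differ from their means by at most $3W\sqrt b\le R-2W$.

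Since $t_i\ge H$, some value $w$ has $\bar x_{i,w}\ge H/W^2=3Wb$. Set $y_v=\lceil\bar x_{i,v}\rceil+R$ for all $v$. The excess $\delta=\wt y-t_i$ is an integer between $0$ and $(R+1)W^2$. Define
\[
x_i=y-\delta e_w+(w-1)\delta e_1 .
\]
This vector has weight $t_i$, and differs from $\bar x_i$ by at most $4RW^3$ in each coordinate. Apply the chosen moves to obtain the other vectors $x_j$ of the block. They have the right weights and differ from $\bar x_j$ by at most $5RW^3$ in each coordinate.

They are also non-negative. For $v\ne w$ we have $x_{i,v}\ge\bar x_{i,v}+R$, so $x_{j,v}\ge\bar x_{j,v}+2W\ge0$. For the value $w$ we have $\bar x_{j,w}\ge3Wb-2Wb\ge b\ge5RW^3$.

Finally, glue the blocks. In each coordinate, a block adds at most $R$ through its moves and $10RW^3$ through gluing. This is at most $11RW^3=\gamma b$ per block, and at most $\gamma(r'+b)$ in total.
\end{proof}

\subsection{Matrices with few peaks}

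For fractional plans, values up to $O(D/\eps)$ are enough. Instead of using a threshold, we replace a fraction of every segment by evenly spread values, and let the fraction grow with the value of the segment.

\begin{lemma}\label{lem:lp}
There is a budget $u$ on $1,\dots,W$ with $|u|\le(1+4D/W)\OPT$ such that every row of $T$ has a fractional plan with usage at most $u$.
\end{lemma}
\begin{proof}
Fix an optimal segmentation, with $k_v$ segments of value $v$, and let $\lambda(v)=\min(1,v/W)$. Consider one row. Count each $v$-segment with the factor $1-\lambda(v)$, which is zero for $v\ge W$. With these factors, let $\hat x_j$, $\alpha_j$ and $\eta_j$ count the segments that cover index $j$, start at step $j$ and end at step $j$. Then $\hat x_j=\hat x_{j-1}+\alpha_j-\eta_j$ and $\wt{\hat x_j}\le t_j$.

Let $P_j$ be the largest $\lambda(v)$ among the segments that start or end at step $j$. An ending value is at most $D$ plus the sum of the starting values, and $\lambda$ is monotone and subadditive. So $P_j$ is at most $D/W$ plus the sum of $\lambda$ over the starting segments. With $L=\sum_v\lambda(v)k_v$, this gives
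\begin{equation}\label{eq:P}
\sum_jP_j\le L+\rho D/W .
\end{equation}

Define a random move for $d_j$ as follows. With probability $1-P_j$, use a move dominated by the actual starts and ends at this step. If $P_j<1$, their values are below $W$, so Lemma~\ref{lem:moves} provides such a move. With probability $P_j$, choose $a\in\{1,\dots,W\}$ uniformly, end the value $a$, and start the value $a'\in\{1,\dots,W\}$ with $a'\equiv a+d_j\pmod W$. Also start a $W$-segment if $a+d_j>W$, and end one if $a+d_j<1$. Both $a$ and $a'$ are uniform, and the extra segment is needed with probability at most $D/W$. So the mean move satisfies
\[
\bar g_j\le\alpha_j+\sigma_j,\qquad\bar g'_j\le\eta_j+\sigma_j,\qquad\text{where }\sigma_j=\frac{P_j}W\mathbf 1+\frac DWe_W .
\]

We construct $\bar x_j\ge\hat x_j$ by induction, starting with $\bar x_0=0$. The vector $\xi=\bar x_{j-1}+\alpha_j+\sigma_j-\bar g'_j$ satisfies $\xi\ge\hat x_j$ and
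\[
\wt\xi\ge t_{j-1}+\wt{\bar g_j}-\wt{\bar g'_j}=t_j\ge\wt{\hat x_j}.
\]
Let $\bar x_j$ be a convex combination of $\hat x_j$ and $\xi$ of weight $t_j$. From $\bar x_j\le\xi$ we get $c_j\le\alpha_j+\sigma_j-\bar g_j$. The right side is non-negative, so $\bar g_j+c_j^+\le\alpha_j+\sigma_j$.

Summing over $j$ and using \eqref{eq:P}, the usage is at most
\[
u=\sum_{v\le W}(1-\lambda(v))k_ve_v+\frac{L+\rho D/W}W\mathbf 1+\frac{\rho D}We_W .
\]
This vector is the same for all rows, and $|u|=\OPT+2\rho D/W\le(1+4D/W)\OPT$.
\end{proof}

From now on let $1/\gamma=14W\lceil1/\eps\rceil$, so that $7\gamma W\le\eps/2$. Call an index \emph{low} if $t_j<2H$. Both algorithms cut each row at certain low indices, including the first and the last. A \emph{piece} is the part between two consecutive cuts, including both. Gluing plans at a cut costs at most $2H$ in each coordinate. If a piece has interior indices and none of them is low, then all its entries are at least $2H-D\ge H$, and Lemma~\ref{lem:round} applies to it.

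\begin{theorem}\label{thm:peaks}
If every row of $T$ has at most $p$ peaks, a segmentation of size at most $(1+\eps)\OPT+(2D/\eps)^{O(1)}p$ can be found in time polynomial in $m$, $n$, $D$ and $1/\eps$.
\end{theorem}
\begin{proof}
Take $W=\lceil8D/\eps\rceil$. By linear programming, minimize $|u|$ subject to every row having a fractional plan with usage at most $u$. Lemma~\ref{lem:lp} gives $|u|\le(1+\eps/2)\OPT$.

Cut each row at all its low indices. The row consists of at most $2p$ strictly monotone parts, so there are at most $4Hp$ cuts. For a piece with a single step, use only $1$-segments, with usage at most $D$. For every other piece, round the restriction of the fractional plan by Lemma~\ref{lem:round}. Then glue the pieces.

Since $2\rho+|u|\le6\cdot\OPT$, the usage of the row exceeds $u$ in each coordinate by at most
\[
6\gamma\cdot\OPT+4Hp\,(\gamma b+D+2H)\le6\gamma\cdot\OPT+16H^2p .
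\]
By Observation~\ref{obs}(c), we obtain at most $(1+\eps)\OPT+16WH^2p$ segments. Both $W$ and $H$ are polynomial in $D/\eps$.
\end{proof}

\subsection{Arbitrary matrices}

With many peaks, the low parts of a row can no longer be neglected. We divide them into pieces that are short enough for listing, and few enough for gluing to be cheap.

\begin{theorem}\label{thm:scheme}
For every intensity matrix, a segmentation of size at most $(1+\eps)\OPT$ can be found in time $2^{O(W\log W)}(mn)^{O(1)}$, where $W=D^32^{O(1/\eps)}$.
\end{theorem}
\begin{proof}
Let $W$ be the bound of Theorem~\ref{thm:values} for $\eps/2$. Put $\Lambda=24H/\gamma$ and $U=\Lambda(2H+D\Lambda)$. All these quantities are polynomial in $W$.

Divide the indices of each row into windows of $\Lambda$ consecutive indices, the last possibly shorter. In each window that has a low index, cut at the first and the last one. A row then has at most $P=4\cdot\OPT/\Lambda+2$ pieces.

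Call a piece \emph{short} if it has at most $\Lambda$ steps, and \emph{long} otherwise. A low index that is not a cut lies between two cuts of its own window. So long pieces have no low interior index. The entries of a short piece are at most $2H+D\Lambda$. Hence its usages have norm at most $U$, and we can list them in time $2^{O(W\log W)}$.

Solve the following linear program. Choose a fractional plan for each long piece and a probability distribution on the usages of each short piece. In every row, the usages of the long pieces and the mean usages of the short pieces must sum to at most $u$. Minimize $|u|$. The segmentation of Theorem~\ref{thm:values}, restricted to the pieces, is feasible. So $|u|\le(1+\eps/2)\OPT$.

In each row, round the long pieces by Lemma~\ref{lem:round}, choose plans for the short pieces by Lemma~\ref{lem:select}, and glue. In each coordinate, the usage exceeds $u$ by at most
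\[
6\gamma\cdot\OPT+(\gamma b+2H)P+U\sqrt P\ \le\ 6.5\,\gamma\cdot\OPT+6H+U\sqrt P .
\]
As $\OPT\ge\rho/2$, there is a $\rho_0=O(U^2/\gamma^2)$ such that this is at most $7\gamma\cdot\OPT$ whenever $\rho\ge\rho_0$. In that case Observation~\ref{obs}(c) gives at most $|u|+7\gamma W\cdot\OPT\le(1+\eps)\OPT$ segments.

If $\rho<\rho_0$, all entries are at most $D\rho_0$. We then list the usages of every whole row and try all integer budgets with coordinates at most $D\rho_0^2$. Within the stated time, this finds a smallest segmentation with values at most $W$, and Theorem~\ref{thm:values} bounds its size.
\end{proof}

\section{Exact Solutions}

For one row and fixed $D$, values at most $D$ suffice \cite{biedl}, and listing solves the problem in polynomial time. We now show that with two or more rows the threshold lies between $D=2$ and $D=3$.

\subsection{Row-difference $D=2$}

\begin{lemma}\label{lem:two}
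Suppose that a row $t$ with row-difference at most $2$ has a segmentation with $k$ segments of value $2$ and $q$ other segments. Then it has one that consists of at most $k$ segments of value $2$ and at most $q$ of value $1$.
\end{lemma}
\begin{proof}
Call a position \emph{odd} if a segment of odd value has an endpoint there. Form a multigraph on the positions, with an edge joining the endpoints of each segment whose value is even and at least $4$. Such a segment is \emph{tied} if its component contains an odd position, and \emph{free} otherwise. Let $q_0,q_1,q_2$ count the free, odd-valued and tied segments. Write $t=2y+z$, where $2y$ is the sum of the $2$-segments and the free segments.

First, $V(y)\le2k+q_0$. At a position without a free endpoint, $|\Delta y|$ is at most the number of endpoints of $2$-segments. At a position with a free endpoint, $\Delta z=0$ and so $|\Delta y|\le1$. Such a position also has a second free endpoint or an endpoint of a $2$-segment, since otherwise $|\Delta t|\ge4$. So it is enough to charge $1$ to each endpoint of a $2$-segment and $\frac12$ to each free endpoint.

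Next, let the \emph{cost} of a position be $0$ if $\Delta z=0$, $1$ if $\Delta z$ is odd, and $2$ otherwise. The cost of an odd position is at most its number of odd-valued endpoints. Every other position of positive cost is an endpoint of a tied segment. There are at most $q_2$ of these, because a component with $e$ tied edges has at most $e+1$ vertices, one of which is odd. So the total cost is at most $2q_1+2q_2$.

Now suppose that $\Delta z\ge3$ at some position; the case $\Delta z\le-3$ is its mirror image. Then $\Delta y\le-1$ there. Take the longest interval starting at this position on which $z\ge2$. On it, subtract $2$ from $z$ and add $1$ to $y$. At its left end, $|\Delta z|$ falls by $2$ and $|\Delta y|$ falls by $1$. At its right end, $\Delta z$ was negative, so $|\Delta z|$ does not grow, and $|\Delta y|$ grows by at most $1$. Thus $V(z)$ falls, while neither $V(y)$ nor any cost grows.

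Repeat this until $|\Delta z|\le2$ everywhere. Then $V(z)$ equals the total cost. By Observation~\ref{obs}(a), $z$ needs at most $q_1+q_2$ segments of value $1$, and $2y$ needs at most $k+\lfloor q_0/2\rfloor$ of value $2$. Replace each $2$-segment beyond the first $k$ by two $1$-segments.
\end{proof}

\begin{theorem}\label{thm:two}
If $D\le2$, some optimal segmentation uses only the values $1$ and $2$, and one can be found in time $O(mn^4)$.
\end{theorem}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:two} to every row of an optimal segmentation, and use Observation~\ref{obs}(c).

Both $h$ and $\OPT$ are at most $n+1$. For each row $i$ and each $k\le n+1$, compute the least number $q_i(k)$ of $1$-segments needed when $k$ segments of value $2$ are available. This is dynamic programming over the column, the number of $2$-segments covering it and the number started so far. It has $O(n^3)$ states with $O(n)$ transitions each. Then $\OPT=\min_k(k+\max_iq_i(k))$.
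\end{proof}

\subsection{Row-difference $D=3$}

For integers $C\ge c\ge1$ with $C\equiv c\pmod3$, the \emph{$(c,C)$-hill} is the row that rises from $0$ to $C-c$ in steps of $3$, rises to $C$ in $c$ steps of $1$, and returns to $0$ as the mirror image. Call a segment \emph{special} if its value is not divisible by $3$.

\begin{lemma}\label{lem:hill}
\begin{enumerate}
\item[(a)] Any $c$ values congruent to $1$ modulo $3$ with sum $C$, together with $2(C-c)/3$ segments of value $3$, suffice for the $(c,C)$-hill.
\item[(b)] Every segmentation of the hill has at least $c$ special segments. If it has exactly $c$, their values are congruent to $1$ modulo $3$ and sum to at most $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Start a $3$-segment at every step $+3$. At each step $+1$, start one of the given values $w$ and end $(w-1)/3$ of the $3$-segments. Descend symmetrically, using new $3$-segments.

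(b) Each of the $2c$ steps $\pm1$ needs a special endpoint. With exactly $c$ special segments, each of these steps has exactly one, and there are no others. A segment of value congruent to $2$ would start at a step $-1$ and end at a later step $+1$, which does not exist. So all values are congruent to $1$. Each special segment starts at a step $+1$ and ends at a step $-1$, and therefore covers the summit.
\end{proof}

Let $w_1,\dots,w_N$ be positive integers with $w_1=w_N=1$ and $|w_{j+1}-w_j|=3$. Put $S=\sum_jw_j$ and $\kappa=2(S-N)/3$. Take any list of hills $(c_i,C_i)$ with $\sum_ic_i=N$ and $\sum_iC_i=S$. Let $T$ have the first row
\[
w_1,\ w_2,\ \dots,\ w_N,\ 0,\ 3,\ 0,\ 3,\ \dots,\ 0,\ 3,
\]
with $\kappa$ isolated entries $3$. Its second row consists of the hills, separated by zeros. Pad the shorter row with zeros. The row-difference is at most $3$. A \emph{filling} distributes $w_1,\dots,w_N$ among the hills so that hill $i$ receives $c_i$ numbers with sum $C_i$.

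\begin{lemma}\label{lem:force}
We have $\OPT\ge\kappa+N$, with equality exactly if there is a filling. Every segmentation of size $\kappa+N$ consists of $\kappa$ segments of value $3$ and segments of values $w_1,\dots,w_N$.
\end{lemma}
\begin{proof}
The stated values always suffice for the first row. Given a filling, they suffice for the second by Lemma~\ref{lem:hill}(a).

Now take any segmentation, with $\alpha$ segments of value $3$ and $\beta$ others. The second row needs $N$ special segments, so
\begin{equation}\label{eq:a}
\beta\ge N .
\end{equation}
In the first row, give charge $2$ to each endpoint of a $3$-segment and charge $1$ to every other endpoint. Each of the $2\kappa+N-1$ steps $\pm3$ has charge at least $2$, and each of the two steps $\pm1$ has charge at least $1$. The total charge is at most $4\alpha+2\beta$, so
\begin{equation}\label{eq:b}
2\alpha+\beta\ge2\kappa+N .
\end{equation}
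Adding \eqref{eq:a} and \eqref{eq:b} gives $\alpha+\beta\ge\kappa+N$.

Suppose that equality holds. Then $\beta=N$ and $\alpha=\kappa$. Hill $i$ uses exactly $c_i$ special segments, so by Lemma~\ref{lem:hill}(b) every value other than $3$ is congruent to $1$ modulo $3$. Moreover, every marker of the first row has exactly its minimum charge.

An isolated entry $3$ is thus covered by one $3$-segment or by two special segments. The latter is impossible modulo $3$, so the isolated entries use up all $3$-segments. One segment starts at $w_1$. Each marker between $w_j$ and $w_{j+1}$ has exactly two endpoints, both special. Since the step is divisible by $3$, one segment ends there and one starts. By induction, each $w_j$ is covered by a single segment of its own. So the special values are $w_1,\dots,w_N$.

In the second row, hill $i$ receives $c_i$ of these values, with sum at most $C_i$. Since $\sum_iC_i=S$, this is a filling.
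\end{proof}

\begin{theorem}\label{thm:three}
Segment minimization is strongly NP-hard for matrices with two rows and row-difference $3$. Unless $\mathrm{P}=\mathrm{NP}$, it has no fully polynomial-time approximation scheme on these matrices.
\end{theorem}
\begin{proof}
We reduce from \textsc{3-Partition} \cite{gj}: given positive integers $a_1,\dots,a_{3s}$ in unary with sum $sB$, can they be split into $s$ triples of sum $B$?

Let the sequence $w$ start at $1$ and, for each $i$ in turn, climb to $1+3a_i$ and return to $1$ in steps of $3$. Use $s$ copies of the $(3,3B+3)$-hill, and one $(1,w_j)$-hill for every index $j$ that is not a peak. The hills satisfy $\sum c_i=N$ and $\sum C_i=S$, and the matrix has polynomial size and polynomially bounded entries.

In a filling, a $(1,w_j)$-hill receives the value $w_j$. What remains is the multiset of the numbers $1+3a_i$, to be split into triples of sum $3B+3$. So a filling exists exactly if the instance is solvable, and Lemma~\ref{lem:force} completes the reduction. A fully polynomial scheme with $\eps<1/(\kappa+N)$ would decide the same question.
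\end{proof}

The construction also shows that the bound in Theorem~\ref{thm:values} must depend on $\eps$. Let $w$ climb once to $1+3L$ and return, and use a $(1,w_j)$-hill for every $j$. The case $L=1$ is the matrix in the introduction. Then $\OPT=O(L^2)$, and every optimal segmentation uses the value $1+3L$. So for $D=3$, a $(1+\eps)$-approximation can require values $\Omega(\eps^{-1/2})$.

\section{Conclusion}

For every fixed row-difference, segment minimization has an approximation scheme in which the exponent of the running time is an absolute constant. The problem is solvable exactly for $D\le2$, and is NP-hard for $D=3$ as soon as there are two rows.

These results do not determine the approximability when $D$ is unrestricted. The constants in both schemes are also far too large for clinical matrices, and we have run no experiments. How well does the linear program of Theorem~\ref{thm:peaks} perform with heuristic rounding? Can the bound in Theorem~\ref{thm:values} be made polynomial in $D/\eps$, as it is for fractional plans? Finally, is there an exact polynomial-time algorithm when both $D$ and the number of peaks per row are fixed?

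\end{document}
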